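# Noise Gain and Stability of Delay Closures for the Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar observable that sees $n$ modes of a spatially discretized heat equation satisfies two exact delay equations with $n$ terms: a recurrence and a delay differential equation. For delays equally spaced by $\tau$, we ask how many extra delays are needed to keep the recurrence from amplifying noise and to make the differential equation stable. Both numbers are bounded in terms of the visible heat trace $Z=\sum_j e^{-\tau\lambda_j}$, however large $n$ is. We determine the logarithm of the least one-step noise gain for every number of extra delays, up to a logarithmic error. As $Z\to\infty$, we obtain a sharp formula, uniform in the spectrum, for the number that achieves a prescribed gain. Stability requires asymptotically the same number as the gain $e^{\pi^2}$. If the visible eigenvalues obey a Weyl law, this number is asymptotic to $1.37\ldots Z^{4/3}$, $Z\log Z$, and $2\zeta(3/2)Z$ in one, two, and three dimensions.

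## 1. Introduction

A delay closure predicts a sensor reading from the past of that reading alone. Exactness on true trajectories does not make such a model usable. Its coefficients may be so large that measurement errors dominate the forecast, and it may have growing solutions that the physical system lacks.

We examine these two defects for
$$\dot U=-A_hU,\qquad y=b^TU,$$
where $A_h$ is a symmetric positive-definite diffusion matrix. Liu and Xiu [10] express $\dot y$ exactly through $n$ delayed values of $y$, where $n$ is the dimension of the observable Krylov space. Han, Xiu, and Zikatanov [7] call this the algebraic closure. They derive a discrete-time counterpart, the semigroup closure, and relate it to flow map learning [3]. Their estimates concern the defect on exact histories and do not address noise or stability.

With delays equally spaced by $\tau$, we show that both $n$-term closures deteriorate when the visible heat trace $Z$ is large. The noise gain of the semigroup closure is exponential in $Z$. The algebraic closure is stable for $Z\le 5/2$ and unstable for $Z\ge 19/2$. With $n+m$ terms the exact closures are no longer unique, which raises the question of this paper: *how many extra delays $m$ repair them?*

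One explicit spectral function answers the question for both closures. Theorem 3.6 gives the least noise gain for every $m$, up to a factor polynomial in $m+Z$. Theorem 3.8 gives the sharp number of extra delays for a fixed gain as $Z\to\infty$. Theorem 4.4 shows that, in the same limit, the algebraic closure can be stabilized when the gain has fallen to $e^{\pi^2}$, and not before. No relation between $\tau$ and the mesh size is assumed, so the system may be arbitrarily stiff.

Under a Weyl law for the visible eigenvalues, the answer changes form with the dimension. For $d=2$ and $d=3$ there is a sharp transition, at $Z\log Z$ and $2\zeta(3/2)Z$ extra delays respectively. Below it the least gain diverges and every exact algebraic closure is unstable. Above it the least gain tends to one and a stable algebraic closure exists.

The least gain is a finite-past prediction error. For a fixed spectrum it tends to one by Szegő's theorem [5], and the extraneous roots of the minimizing recurrence are stable [8]. Related extremal problems have been studied for a single root of high multiplicity, on the unit circle [9] and off it [1]. We use the weighted potential theory of Mhaskar and Saff [12, 14], including their variational functional and the device of discretizing an equilibrium measure. Here these tools yield estimates for every positive spectrum, with errors independent of $n$.

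Stability of the algebraic closure is a partial pole placement problem. Dominance of a root of maximal multiplicity is known for one delay [11] and for first-order equations with two delays [4]. The latter paper also gives a numerical counterexample with three delays. To treat all coefficient choices for arbitrarily many delays, we use the subordination principle of Hurwitz and Nehari [13]. Omitted-value theorems were applied to other stabilization problems by Blondel [2].

Section 2 defines the closures. Section 3 treats the noise gain, and Section 4 treats stability. Section 5 evaluates the formulas in one, two, and three dimensions.

## 2. Problem Setup

Let $A_h\in\mathbb R^{N\times N}$ be symmetric positive definite and let $b\ne0$. An eigenvalue is *visible* if $b$ is not orthogonal to its eigenspace. Denote the distinct visible eigenvalues by $0<\lambda_1<\dots<\lambda_n$. The observable trajectories are the linear combinations of the functions $e^{-\lambda_jt}$. For $\tau>0$, set
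$$\mu_j=e^{-\tau\lambda_j},\qquad Z=\sum_{j=1}^n\mu_j,\qquad D(z)=\prod_{j=1}^n(1-\mu_jz).$$
Under the growth condition $\lambda_j\ge\tilde c\,j^{2/d}$ of [7], $Z$ is bounded independently of the mesh for each $\tau$. Our results hold for any finite set of positive $\lambda_j$. They therefore also cover low-rank closures that are exact on a retained set of modes.

A *semigroup closure* with $m\ge0$ extra delays is a real recurrence
$$y_{k+1}=\sum_{\ell=0}^{n+m-1}c_\ell\, y_{k-\ell},\qquad y_k=y(k\tau),\tag{2.1}$$
that holds for all observable trajectories. Equivalently, $D$ divides $K(z)=1-\sum_\ell c_\ell z^{\ell+1}$. If the samples carry independent errors of unit variance, the residual of (2.1) has variance
$$1+\|c\|_2^2=\|K\|^2:=\frac1{2\pi}\int_0^{2\pi}|K(e^{i\theta})|^2\,d\theta .$$
We call this the *noise gain* and write $G_m$ for its minimum. The minimum-norm least-squares fit of [7, §5.2] attains $G_m$ when the training data are noise-free and of rank $n$. For $L>0$, let
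$$m_{\rm gain}(L)=\min\{m\ge0:\ G_m\le e^L\}.$$

An *algebraic closure* with $m$ extra delays is a real equation
$$\dot y(t)=\sum_{\ell=0}^{n+m-1}\alpha_\ell\, y(t-\ell\tau)\tag{2.2}$$
that holds for all observable trajectories. Put
$$P(z)=\tau\sum_\ell\alpha_\ell z^\ell,\qquad \Delta(s)=s-P(e^{-s}).$$
The function $e^{st/\tau}$ solves (2.2) if and only if $\Delta(s)=0$. Exactness therefore means that $P(z)=-\log z$ at the zeros of $D$. The closure is *stable* if $\Delta$ has no zero with $\operatorname{Re}s\ge0$, which is equivalent to exponential decay for all continuous initial histories [6]. Let $m_{\rm stab}$ be the least $m$ for which a stable algebraic closure exists.

We write $\mathbb D$ for the open unit disc and $\mathbb D'=\overline{\mathbb D}\setminus\{1\}$. A statement "as $Z\to\infty$" holds along every sequence of triples $(A_h,b,\tau)$ with $Z\to\infty$. The constants $c,C>0$ do not depend on the member of the sequence.

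## 3. Noise Gain of the Semigroup Closure

### 3.1. Spectral Functions

**Definition 3.1.** For $0\le\gamma\le1$, let
$$p_j=\sinh\frac{\tau\lambda_j}2,\qquad q_j=\cosh\frac{\tau\lambda_j}2,\qquad \rho_j=\sqrt{p_j^2+\gamma^2},$$
and
$$M(\gamma)=\sum_j\Big(\frac{q_j}{\rho_j}-1\Big),\qquad \kappa(\gamma)=\sum_j\frac{q_j(\rho_j-p_j)^2}{\rho_j}.$$
For $0<L<Z$, define $\gamma_L$ by $\kappa(\gamma_L)=L$, and set $M_L=M(\gamma_L)$.

This is well defined: $M$ decreases strictly to $M(1)=0$, we have $\kappa'=-\gamma^2M'$, and $\kappa(0)=0$, $\kappa(1)=Z$.

**Lemma 3.2.** *We have $\gamma^4\max(M,Z)\le4\kappa$. If $0<\gamma\le1/2$, then*
$$Z\le\sum_j\frac1{q_j\rho_j}\le3M,\qquad M\le\frac{4Z}\gamma,\qquad \kappa\le2\gamma^2M .$$
*If $0<L\le L'\le Z/64$, then*
$$\frac Z3\le M_L\le\frac{32Z^2}L,\qquad M_{L'}\le M_L\le\Big(\frac{L'}L\Big)^2M_{L'}.\tag{3.1}$$

*Proof.* Dropping the index $j$, the summands of $M$ and $\kappa$ are
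$$\frac{1-\gamma^2}{\rho(q+\rho)}\qquad\text{and}\qquad\frac{q\gamma^4}{\rho(\rho+p)^2}.\tag{3.2}$$
We use $\gamma q\le\rho\le q$, $p\le\rho$, and $\mu\le q^{-2}\le4\mu$. These give $\mu\le1/(q\rho)\le4\mu/\gamma$. The first summand is at most $1/(q\rho)$, and it is at least $3/(8q\rho)$ when $\gamma\le1/2$. The second summand is at least $\gamma^4/(4q\rho)$ and at most $\gamma^2/(1-\gamma)$ times the first. This proves the first four assertions.

If $L'\le Z/64$, then $\gamma_{L'}\le1/2$. Now (3.1) follows from $L\le8\gamma_LZ$ and $(\kappa^2M)'=\kappa M'(\kappa-2\gamma^2M)\ge0$. ∎

For fixed $L$, it follows that $\gamma_L\to0$ and $M_L\to\infty$ as $Z\to\infty$. We also need the functional
$$\mathcal B(m,\gamma)=m\log(1-\gamma^2)+2\sum_j\log\frac{q_j+\rho_j}{q_j+p_j},\qquad \partial_\gamma\mathcal B=\frac{2\gamma\,(M(\gamma)-m)}{1-\gamma^2}.\tag{3.3}$$

### 3.2. Potential of an Arc

Fix $0<\gamma<1$. Write $\chi=|\sin(\theta/2)|$, and let $\mathcal A=\{e^{i\theta}:\chi\ge\gamma\}$. The rest of the unit circle is called the *gap*. The function
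$$v(z)=\sqrt{1+\frac{4\gamma^2z}{(1-z)^2}}$$
has positive real part in $\mathbb D$, since $z/(1-z)^2$ omits $(-\infty,-1/4]$. On the circle, $v^2=1-\gamma^2/\chi^2$. Thus $v$ is real on $\mathcal A$ and imaginary on the gap, with $\operatorname{Im}v\ge0$ on the upper half circle.

We use the classical formulas for a circular arc. The equilibrium measure of $\mathcal A$ is the probability measure $d\varpi=d\theta/(2\pi v)$ on $\mathcal A$, and
$$\int\log|z-\zeta|\,d\varpi(\zeta)=\log\Big|\frac{1+z+(1-z)v(z)}2\Big|,\qquad z\in\overline{\mathbb D}.$$
This potential equals $\frac12\log(1-\gamma^2)$ on $\mathcal A$ and is at least that value throughout $\mathbb C$. Its value at $1$ is $\log(1+\gamma)$, and its value at $\mu_j$ is $\log\frac{q_j+\rho_j}{q_j+p_j}$.

**Lemma 3.3** (Lower bound). *For all $m\ge0$ and $0<\gamma<1$,*
$$\log G_m\ge\mathcal B(m,\gamma)-\operatorname{artanh}\gamma .$$

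*Proof.* Any closure has the form $K=D\prod_{i\le m}(1-a_iz)$ with $a_i\in\mathbb C$. Since $|1-a\zeta|=|\zeta-\bar a|$ on the circle, we get $\int\log|K|^2d\varpi\ge\mathcal B(m,\gamma)$.

If $\zeta_\pm$ are the endpoints of $\mathcal A$, then $v=|\zeta-\zeta_+|^{1/2}|\zeta-\zeta_-|^{1/2}/|\zeta-1|$ on $\mathcal A$. Hence $\int\log v\,d\varpi=-\operatorname{artanh}\gamma$. Apply Jensen's inequality to $\|K\|^2\ge\int|K|^2v\,d\varpi$. ∎

To match this bound we first construct an analytic model $F$ for the optimal $K$. Set
$$W=\sum_j\frac{q_j}{\rho_j}\,\frac{p_j+\rho_jv}{\rho_j+p_jv},\qquad H=W-\sum_j\frac{1+\mu_jz}{1-\mu_jz}.$$
Both functions are analytic in $\mathbb D$ and continuous on $\overline{\mathbb D}$, and $H(0)=M(\gamma)$. On the circle,
$$\frac{p_j+\rho_jv}{\rho_j+p_jv}=\frac{p_j\rho_j+\chi^2v}{\chi^2+p_j^2},\qquad \operatorname{Re}\frac{1+\mu_jz}{1-\mu_jz}=\frac{p_jq_j}{\chi^2+p_j^2}.$$
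Consequently,
$$\operatorname{Re}H+i\operatorname{Im}W=v\sum_j\frac{q_j}{\rho_j}\,\frac{\chi^2}{\chi^2+p_j^2}.\tag{3.4}$$
Thus $d\nu=\operatorname{Re}H\,d\theta/2\pi$ is an even positive measure on $\mathcal A$ of mass $M(\gamma)$. Its density is nondecreasing on $[0,\pi]$, and $\operatorname{Re}H\le\sum_j1/(q_j\rho_j)$. Define
$$F(z)=D(z)\exp\int\log(1-ze^{-i\theta})\,d\nu(\theta),\qquad \beta=\mathcal B(M(\gamma),\gamma).$$

**Lemma 3.4.** *We have $|F|\le e^{\beta/2}$ on $\overline{\mathbb D}$, with equality on $\mathcal A$. There is an even positive measure $\nu_{\rm g}$ of mass $\beta$ on the gap such that*
$$\log F(z)=-\int\frac z{\zeta-z}\,d\nu_{\rm g}(\zeta).\tag{3.5}$$
*Moreover, $(1-2\gamma^2)\beta\le\kappa(\gamma)\le\beta$.*

*Proof.* The Herglotz formula for $H$ gives $-2zF'/F=W-W(0)$. Hence $\partial_\theta\log|F(e^{i\theta})|=\frac12\operatorname{Im}W$. By (3.4), $|F|$ is constant on $\mathcal A$ and no larger on the gap. Integrating $\log|F|$ against $\varpi$ identifies the constant as $e^{\beta/2}$.

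Put $d\nu_{\rm g}=(\beta-2\log|F|)\,d\theta/2\pi$. Its mass is $\beta$ because $F(0)=1$, and the Herglotz formula for $\log F$ becomes (3.5). Finally, $v=1+2\gamma^2z+O(z^2)$ gives $W'(0)=2\kappa$. Thus $\kappa=-F'(0)=\int\cos\theta\,d\nu_{\rm g}$, and $\cos\theta\ge1-2\gamma^2$ on the gap. ∎

### 3.3. Gain versus Memory

We now replace $F$ by a polynomial.

**Lemma 3.5** (Discretization). *Let $m\ge M(\gamma)$ be an integer and put $t=m-M(\gamma)$. There is a real polynomial $Q$ of degree $m$, with simple zeros on the unit circle and $Q(0)=1$, such that $K=DQ=F\eta$ in $\mathbb D$, where*
$$\frac{1-|z|}{1+|z|}\le|\eta(z)|\le\frac{1+|z|}{1-|z|}.\tag{3.6}$$
*In addition:*

*(a) if $t=0$, the zeros of $Q$ lie on $\mathcal A$;*

*(b) if $t>0$, then $|\log\eta(z)|\le Ct^{-1}(1-|z|)^{-2}$;*

*(c) if $m$ is even and $\gamma\le1/2$, then $K(-x)\ge\max(1,x^2)/(9m)$ for all $x\ge0$.*

*Proof.* Let $Y(\theta)=\nu([0,\theta])+t\theta/2\pi$ on $[0,2\pi]$. Define $\theta_i$ by $Y(\theta_i)=i-\frac12$ for $1\le i\le m$, and let $Q$ have the zeros $\zeta_i$ of modulus one and argument $\theta_i$. They are distinct and symmetric under conjugation, and (a) holds.

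The discrepancy $E=\lfloor Y+\frac12\rfloor-Y$ satisfies $|E|\le\frac12$. It vanishes at $0$ and $2\pi$ and has mean zero by symmetry. The uniform part of $dY$ has zero potential in $\mathbb D$. Integration by parts therefore gives
$$\log\eta(z)=\int\log(1-ze^{-i\theta})\,dE=-\frac i2\int_0^{2\pi}\frac{e^{i\theta}+z}{e^{i\theta}-z}\,E(\theta)\,d\theta.\tag{3.7}$$
It follows that $|\arg\eta|\le\pi/2$. Since $\eta(0)=1$, this implies (3.6).

For (b), note that $EY'$ has the bounded continuous primitive $-E^2/2$. On $[0,\pi]$, the function $1/Y'$ is monotone and at most $2\pi/t$. The second mean value theorem and symmetry give $|\int_0^\theta E|\le C/t$ for all $\theta$. One more integration by parts in (3.7) proves (b).

For (c), Lemma 3.2 gives $2\pi Y'\le3m$. Since $Y(\pi)$ is an integer, $|E(\pi+\theta)|\le\min(\frac12,\frac{3m|\theta|}{2\pi})$. For $z=-x$ with $0\le x<1$, the imaginary part of the kernel in (3.7) at the angle $\pi+\theta$ is at most $2/|\theta|$ in modulus. Hence
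$$|\log\eta(-x)|\le\int_0^\pi\frac2\theta\min\Big(\frac12,\frac{3m\theta}{2\pi}\Big)d\theta=1+\log(3m).$$
Also $F(-x)\ge1$ by (3.5), because the gap lies in the right half-plane. This proves (c) on $[0,1]$. For $x\ge1$, use $Q(-x)=x^mQ(-1/x)$ and $D(-x)\ge D(-1/x)$. ∎

The bound (3.6) degenerates on the circle. The following inequality lets us reach the circle at a cost independent of $n$. If $Q$ is any polynomial of degree at most $m$ and $T\ge2+m+Z$, then
$$\max_{|z|=1}|DQ|\le e^2\max_{|z|=1-1/T}|DQ|.\tag{3.8}$$
To prove it, put $r=1-1/T$. The function $z^{-m}Q(z)D(r^2/z)$ is analytic for $|z|\ge r$, including $\infty$, and has modulus $r^{-m}|DQ|$ on $|z|=r$. We have $r^{-m}\le e^{2m/T}$, and for $|z|=1$,
$$\Big|\frac{D(z)}{D(r^2/z)}\Big|\le\prod_j\frac{1+\mu_j}{1+r^2\mu_j}\le e^{2Z/T}.$$
The maximum principle now gives (3.8).

**Theorem 3.6** (Gain versus memory). *For every $A_h$, $b$, $\tau$, and every integer $m\ge0$,*
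$$\Big|\log G_m-\sup_{0<\gamma<1}\mathcal B(m,\gamma)\Big|\le2\log(2+m+Z)+8 .$$

*Proof.* Let $T=2+m+Z$. By (3.2) and (3.3), $\partial_\gamma\mathcal B\le\sum_j2\gamma/(q_j\rho_j)\le8Z$. Restricting to $\gamma\le1-1/T$ therefore lowers the supremum by at most $8$. On that range $\operatorname{artanh}\gamma\le\frac12\log(2T)$, so Lemma 3.3 gives the lower bound.

For the upper bound with $m=0$, the supremum is $2\log D(-1)$, and $\|D\|\le D(-1)$. For $m\ge1$, Lemmas 3.4 and 3.5 and (3.8) give $G_m\le4e^4T^2e^\beta$ whenever $M(\gamma)\le m$. If $m<M(0)$, choose $\gamma$ with $M(\gamma)=m$; then $\beta$ is the supremum by (3.3). Otherwise the supremum is $0$, and we let $\gamma\to0$. ∎

In particular, $\log G_0=2\sum_j\log(1+\mu_j)+O(\log(2+Z))$. The gain of the shortest exact recurrence is thus exponential in $Z$.

### 3.4. Memory for a Prescribed Gain

For a bounded gain the logarithmic error must be removed. We do so by restricting the polynomials of Lemma 3.5 to a smaller disc tangent to the circle at $1$. For $0<\varepsilon<1/2$, put $\phi(z)=\varepsilon+(1-\varepsilon)z$ and $\mathbb D_\varepsilon=\phi^{-1}(\mathbb D)$. Then
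$$1-|\phi(z)|^2\ge\varepsilon(1-\varepsilon)|1-z|^2,\qquad z\in\overline{\mathbb D},\tag{3.9}$$
so that $\mathbb D'\subset\mathbb D_\varepsilon$.

**Lemma 3.7** (Limiting closure). *Fix $L>0$ and $\varepsilon$. Every sequence with $Z\to\infty$ has a subsequence for which there are a number $\beta_*\in[0,L]$ and real polynomials $K$ of degree $n+m$, divisible by $D$ and with $K(0)=1$, such that:*

*(a) $m\to\infty$ and $m\le\big((1-\varepsilon)^{-2}+o(1)\big)M_L$;*

*(b) $K$ has no zeros in $\mathbb D_\varepsilon$ and converges there locally uniformly to $K_*(z)=\exp\big(-\beta_*z/(1-z)\big)$;*

*(c) $|K(z)|\le C|1-z|^{-2}$ on $\mathbb D'$, and $K(-x)\ge(1+x)^2/(Cm)$ for $x\ge0$.*

*Proof.* Define an auxiliary spectrum by $1/\tilde\mu_j=\phi(1/\mu_j)$, and let $\tilde\gamma=(1-\varepsilon)\gamma_L$. Since $p_j=\frac12\sqrt{\mu_j}\,(1/\mu_j-1)$, we have $(1-\varepsilon)p_j\le\tilde p_j\le p_j$. The same inequalities then hold for $q_j$ and $\rho_j$. By (3.2),
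$$\tilde M(\tilde\gamma)\le\frac{M_L}{(1-\varepsilon)^2(1-\gamma_L^2)},\qquad \tilde\kappa(\tilde\gamma)\le(1-\varepsilon)L .$$
Let $m$ be the least even integer not below $\tilde M(\tilde\gamma)+\sqrt{M_L}$. Then (a) holds. Apply Lemma 3.5 to the auxiliary spectrum to obtain $\tilde K=\tilde F\tilde\eta$, and set $K=\tilde K\circ\phi/\tilde K(\varepsilon)$. This polynomial vanishes at each $1/\mu_j$.

By Lemma 3.4, $\tilde\beta\to(1-\varepsilon)\beta_*$ along a subsequence, for some $\beta_*\in[0,L]$. The gap shrinks to the point $1$, so (3.5) gives $\tilde F\to\exp\big(-(1-\varepsilon)\beta_*z/(1-z)\big)$. Also $\tilde\eta\to1$ by Lemma 3.5(b). Part (b) follows from the identity $(1-\varepsilon)\phi/(1-\phi)=\varepsilon+z/(1-z)$.

The first bound in (c) follows from (3.6) and (3.9). The second follows from Lemma 3.5(c) where $\phi(-x)\le0$, and from (b) on the remaining compact interval. ∎

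**Theorem 3.8** (Memory for a prescribed gain). *For each fixed $L>0$,*
$$m_{\rm gain}(L)=(1+o(1))\,M_L\qquad\text{as }Z\to\infty .$$

*Proof.* Let $L'>L$ and $m\le M_{L'}$. Lemmas 3.3 and 3.4, applied at $\gamma_{L'}$, give $\log G_m\ge L'-o(1)>L$. Hence $m_{\rm gain}(L)>M_{L'}$ for large $Z$.

Next let $L'<L$, and take $K$ from Lemma 3.7 at the level $L'$. The polynomials $g_l=\big(1-l^{-1}\sum_{i=1}^lz^i\big)^2$ have a double zero at $1$. They are bounded by $4$ and tend to $1$ on $\mathbb D'$ as $l\to\infty$. Fix $l$ with $\|g_l\|^2<e^{L-L'}$. Since $|K_*|^2=e^{\beta_*}$ on the circle, dominated convergence gives
$$\|Kg_l\|^2\to e^{\beta_*}\|g_l\|^2<e^L .$$
Thus $m_{\rm gain}(L)\le m+2l$ eventually along the subsequence. Letting $L'\to L$ and $\varepsilon\to0$, and using (3.1), completes the proof. ∎

## 4. Stability of the Algebraic Closure

### 4.1. The Characteristic Function

An integral formula converts semigroup closures into algebraic ones. Let $K$ be a real polynomial of degree $r\ge1$ that is positive on $(-\infty,0]$. Define
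$$S_K(z)=\int_0^\infty\frac{dx}{(x+z)K(-x)},\qquad P_K(z)=\int_0^\infty\Big[\frac{K(-x)-K(z)}{(x+z)K(-x)}-\frac1{1+x}\Big]dx.\tag{4.1}$$

**Lemma 4.1.** *$P_K$ is a real polynomial of degree less than $r$, and*
$$-\log z-P_K(z)=K(z)S_K(z),\qquad z\notin(-\infty,0].\tag{4.2}$$
*In particular, $P_K$ defines an algebraic closure if $D$ divides $K$.*

*Proof.* The second integrand in (4.1) is a polynomial in $z$ of degree less than $r$, and it is $O(x^{-2})$ for each $z$. Identity (4.2) follows from $\int_0^\infty\big(\frac1{x+z}-\frac1{1+x}\big)dx=-\log z$. ∎

The zeros of $\Delta$ correspond to the solutions of
$$ze^{P(z)}=1\tag{4.3}$$
through $z=e^{-s}$ and $s=P(z)$. Stability is therefore an omitted-value condition. We use the modular function
$$\Lambda(w)=16w\prod_{l\ge1}\Big(\frac{1+w^{2l}}{1+w^{2l-1}}\Big)^8$$
and two of its classical properties. It is a covering map from $\mathbb D\setminus\{0\}$ onto $\mathbb C\setminus\{0,1\}$, and
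$$1-\Lambda(e^{-\sigma})=\Lambda(e^{-\pi^2/\sigma}),\qquad\operatorname{Re}\sigma>0.\tag{4.4}$$
The first assertion of the next lemma is Hurwitz's theorem; see [13].

**Lemma 4.2.** *Suppose that $\Delta$ has no zero with $\operatorname{Re}s>0$. Then $B:=\log16-P(0)\ge0$. Moreover, with absolute constants,*
$$|P(z)|\le\frac{C(1+B)}{(1-|z|)^2}\quad(z\in\mathbb D),\qquad \Delta(s)\ge c\,(1+B)\,s\,e^{-\pi^2/s}\quad(0<s\le1).$$

*Proof.* In $\mathbb D$, the function $ze^{P}$ omits $1$ and vanishes only at $0$. The germ $\psi=\Lambda^{-1}(ze^P)$ with $\psi(0)=0$ continues along every path in $\mathbb D\setminus\{0\}$. It is single-valued, since it is so near $0$. Thus $\psi$ maps $\mathbb D$ into itself and vanishes only at $0$. By Schwarz's lemma, $\psi=ze^{-\omega(z)}$ with $\operatorname{Re}\omega\ge0$, where $\omega$ is real on $(-1,1)$ and $\omega(0)=B$.

The product formula gives
$$\operatorname{Re}P(z)\le\log16-8\sum_{l\ge1}\log(1-|z|^l)\le\frac C{1-|z|}.$$
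The bound on $|P|$ follows from the Borel–Carathéodory inequality.

For $\sigma>0$, the function $-\log\Lambda(e^{-\sigma})$ is positive. It is asymptotic to $\sigma$ at infinity and, by (4.4), to $16e^{-\pi^2/\sigma}$ at zero. Hence it is at least $c(1+\sigma)e^{-\pi^2/\sigma}$. Its value at $\sigma=s+\omega(e^{-s})$ is $\Delta(s)$. Harnack's inequality gives $\omega(e^{-s})\ge B\tanh(s/2)$, which proves the last bound. ∎

### 4.2. Closure without Extra Delays

For $m=0$ the algebraic closure is unique, and $P=P_D$.

**Proposition 4.3.** *The algebraic closure with delays $0,\tau,\dots,(n-1)\tau$ is stable if $Z\le5/2$. It has an exponentially growing solution if $Z\ge19/2$.*

*Proof.* Since $1+\mu x\ge(1+x)^\mu$, formula (4.1) gives
$$P(0)\ge\int_0^\infty\big[(1+x)^{-1}-(1+x)^{-Z}\big]\frac{dx}x=\frac{\Gamma'(Z)}{\Gamma(Z)}-\Gamma'(1).$$
For $Z\ge19/2$ this exceeds $2.774>\log16$. By Lemma 4.2, $\Delta$ has a zero with $\operatorname{Re}s>0$.

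Now let $Z\le5/2$, and write $P(z)=P(0)+\sum_{\ell\ge1}(-1)^\ell a_\ell z^\ell$. Expanding (4.1) gives
$$a_\ell=\int_0^\infty\Pr(X_x>\ell)\,x^{-\ell-1}dx,$$
where $X_x$ is a sum of independent Bernoulli variables with means $\mu_jx/(1+\mu_jx)$. These means are at most $1-e^{-\mu_jx}$, so $X_x$ is stochastically dominated by a Poisson variable of mean $Zx$. Integration by parts yields $0\le a_\ell\le Z^\ell/(\ell\cdot\ell!)$. Therefore $a_1\le2.5$ and $\sum_{\ell\ge2}a_\ell<3.1$.

Suppose that $\Delta(s)=0$ with $\operatorname{Re}s\ge0$ and $\theta=\operatorname{Im}s\ge0$. Neither $D$ nor $S_D$ vanishes on $\overline{\mathbb D}\setminus[-1,0]$, so (4.2) forces $\theta\ge\pi$. On the other hand,
$$\theta=\sum_{\ell\ge1}(-1)^{\ell+1}a_\ell\, e^{-\ell\operatorname{Re}s}\sin\ell\theta<5.6<2\pi .$$
Thus $\sin\theta\le0$. Dropping the first term gives $\theta<3.1$, a contradiction. ∎

### 4.3. Memory for Stability

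**Theorem 4.4** (Memory for stability). *As $Z\to\infty$,*
$$m_{\rm stab}=(1+o(1))\,M_{\pi^2}=(1+o(1))\,m_{\rm gain}(\pi^2).$$
*Moreover, for each $\varepsilon>0$ and all sufficiently large $Z$, every algebraic closure with at most $(1-\varepsilon)M_{\pi^2}$ extra delays has an exponentially growing solution.*

The proof compares two decay rates at $s=0$. A stable $\Delta$ decays no faster than about $e^{-\pi^2/s}$, whereas exactness with $M_L$ extra delays forces decay like $e^{-L/s}$ on an intermediate range of $s$.

*Proof of the lower bound.* Fix $L>\pi^2$. Let $m$ be the largest even integer not exceeding $M_L$, and choose $\gamma$ with $M(\gamma)=m$. Since $\kappa'=-\gamma^2M'$, we have $L\le\kappa(\gamma)\le L+2$. For large $Z$, Lemmas 3.2 and 3.4 give
$$\gamma\le Cm^{-1/4},\qquad Z\le3m,\qquad L\le\beta\le C.$$
Let $K=DQ$ be the polynomial of Lemma 3.5, with $t=0$.

Suppose that an algebraic closure $P$ with $m$ extra delays has no root with $\operatorname{Re}s>0$. The polynomial $f=P_K-P$ is divisible by $D$ and has degree less than $n+m$. We first bound it on the circle $|z|=1-1/T$, where $T=5m$.

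Put $x_0=1-1/(2T)$. By (3.6) and Cauchy's estimate, $|K|\le Cm$ and $|K'|\le Cm^2$ on the disc of radius $x_0$. By Lemma 3.5(c), the integrand defining $P_K$ is then $O(m^3)$ for $x\le x_0$. For $x\ge x_0$ we have $|x+z|\ge(1+x)/(4T)$, and the integrand is
$$\frac{1-z}{(x+z)(1+x)}-\frac{K(z)}{(x+z)K(-x)}=O\Big(\frac{m^3}{(1+x)^2}\Big).$$
So $|P_K|\le Cm^3$ on this circle. Lemma 4.2 and (3.8) now give $|f|\le C(1+B)m^3$ on the unit circle.

The zeros $\zeta_i$ of $Q$ lie on $\mathcal A$, where $|F|\ge1$. A radial limit in (3.6) shows that $|K'(\zeta_i)|\ge1/2$. For $z=e^{-s}$ with $0<s\le1$, identity (4.2) and partial fractions give
$$\Delta(s)=K(z)\Big[S_K(z)+\sum_{i=1}^m\frac{f(\zeta_i)}{K'(\zeta_i)(z-\zeta_i)}\Big]\le C(1+B)\,m^4s^{-2}F(z).$$
The Poisson kernel at $z$ is at least $2s/(s^2+4\gamma^2)$ on the gap. By (3.5), $\log F(z)\le\beta/2-\beta s/(s^2+4\gamma^2)$. Comparison with Lemma 4.2 yields
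$$e^{-\pi^2/s}\le Cm^4s^{-3}\exp\Big(-\frac{\beta s}{s^2+4\gamma^2}\Big).$$
Take $s=m^{-1/8}$, so that $\gamma/s\to0$ and $s\log m\to0$. Then $\beta\le\pi^2+o(1)$, which contradicts $\beta\ge L$.

Closures with fewer delays are included by allowing zero coefficients. Letting $L\downarrow\pi^2$ and using (3.1) proves the lower bound and the last assertion. ∎

*Proof of the upper bound.* It suffices to construct a closure whose only possible root in $\operatorname{Re}s\ge0$ is $s=0$. Indeed, apply that construction to the eigenvalues $\lambda_j-\lambda_*$, where $\lambda_*\in(0,\lambda_1)$ is so small that $M_{\pi^2}$ changes by at most $1$. Multiplying solutions by $e^{-\lambda_*t}$ then gives a stable closure of the original problem with the same delays.

Fix $0<L<\pi^2$ and $\varepsilon$, and take $K$, $K_*$, $\beta_*$, and $m$ from Lemma 3.7. Limits below are along that subsequence.

*Step 1: a stable limit.* Let $\xi=z/(1-z)$, so that $\operatorname{Re}\xi\ge-1/2$ on $\mathbb D'$. Put
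$$g(z)=\pi^{-2}\big(\beta_*\xi+3\log(1+\vartheta\xi)\big).$$
Since $\beta_*<\pi^2$, we can fix $\vartheta\in(0,1)$ so small that $\operatorname{Re}g>-1/2$ on $\mathbb D'$. The sign of $\operatorname{Im}g$ is that of $\operatorname{Im}\xi$, and $g$ is increasing for real $\xi$. Hence $\psi=g/(1+g)$ maps $\mathbb D'$ into $\mathbb D$ and vanishes only at $0$, with $\psi'(0)>0$. We may therefore write
$$\Lambda(\psi(z))=ze^{P_*(z)}\ne1,\qquad z\in\mathbb D',\tag{4.5}$$
where $P_*$ is analytic near $\mathbb D'$ and real on the real axis.

Let $z\to1$ in $\mathbb D'$. Then $\operatorname{Re}g\to\infty$, and $\psi=e^{-\sigma}$ with $1/\sigma=g+\frac12+o(1)$. By (4.4),
$$1-ze^{P_*}\sim16e^{-\pi^2/2}e^{-\pi^2g}\to0 .$$
The function $\delta_*=-\log z-P_*$ is real on $(0,1)$. Near $1$ it is therefore the principal value of $-\log(ze^{P_*})$. Since $e^{-\pi^2g}=K_*(1+\vartheta\xi)^{-3}$, we obtain
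$$\frac{\delta_*(z)}{K_*(z)(1-z)^3}\to16e^{-\pi^2/2}\vartheta^{-3}\ne0.\tag{4.6}$$

*Step 2: exact closures converging to $P_*$.* Fix $X>1$ with $-X\in\mathbb D_\varepsilon$. Let $S^0$ and $S_*^0$ be the first integral in (4.1), restricted to $[0,X]$, for $K$ and $K_*$ respectively. The function
$$I:=KS^0+\log z=\int_0^X\frac{K(z)-K(-x)}{(x+z)K(-x)}\,dx+\log(X+z)$$
is analytic near $\mathbb D'$. It converges there locally uniformly to $I_*:=K_*S_*^0+\log z$.

Let $J_*$ be the quadratic Taylor polynomial of $S_*^0$ at $1$, and put
$$R_*=\frac{\delta_*/K_*-S_*^0+J_*}{(1-z)^3}.$$
Since $\delta_*-K_*S_*^0=-P_*-I_*$, this function is analytic near $\mathbb D'$. By (4.6), it is continuous on $\overline{\mathbb D}$. Its Fejér means $R$ of degree $\lfloor\sqrt m\rfloor$ are real polynomials that converge to it uniformly on $\overline{\mathbb D}$.

The function $S_K-S^0$ is analytic for $|z|<X$. By Lemma 3.7(c), its $l$th Taylor coefficient at $0$ is $O(mX^{-l})$. Let $V$ be its Taylor polynomial of degree $\lfloor\sqrt m\rfloor$. Then $\mathcal E:=S_K-S^0-V\to0$ locally uniformly for $|z|<X$. Let $J$ be the quadratic Taylor polynomial of $S^0+\mathcal E$ at $1$, so that $J\to J_*$. Define
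$$P=P_K+K\big(V+J-(1-z)^3R\big).$$
Since $D$ divides $K$, this is an algebraic closure with at most $m+\sqrt m+4$ extra delays. By (4.2),
$$-\log z-P=K\big(S^0+\mathcal E-J+(1-z)^3R\big).\tag{4.7}$$
Hence, locally uniformly on $\mathbb D'$,
$$-P=I+K\big(\mathcal E-J+(1-z)^3R\big)\to I_*+\delta_*-K_*S_*^0=-P_* .$$

*Step 3: absence of unstable roots.* Divide (4.7) by $K(1-z)^3$. Near $1$ in $\mathbb D'$, the quotient converges uniformly to the function in (4.6). By Lemma 3.7(b) and (c), there is a fixed $r_0>0$ such that eventually
$$0<|\log z+P(z)|\le C|1-z|<2\pi,\qquad z\in\mathbb D',\ |z-1|\le r_0 .$$
So (4.3) has no solution in this set. On the rest of $\mathbb D'$ it eventually has none, by (4.5) and uniform convergence.

A root with $\operatorname{Re}s\ge0$ must therefore satisfy $e^{-s}=1$. Then $s=P(1)=0$ by (4.7). Letting $L\uparrow\pi^2$ and $\varepsilon\to0$, and using (3.1), proves the upper bound. The second equality of the theorem is Theorem 3.8. ∎

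**Corollary 4.5** (Mesh independence). *For every $A_h$, $b$, and $\tau$,*
$$m_{\rm stab}\le C(1+Z^2),\qquad m_{\rm gain}(L)\le C_L(1+Z^2),$$
*where $C$ is absolute and $C_L$ depends only on $L$.*

*Proof.* For $Z$ above a threshold $Z_0$, use Theorems 3.8 and 4.4 with (3.1). Otherwise, adjoin modes with $\mu\ge1/2$ until the trace lies in $[Z_0,Z_0+1]$. This takes at most $2Z_0+1$ modes. A closure for the enlarged spectrum is also one for the original spectrum. ∎

## 5. Examples in One, Two, and Three Dimensions

Let $\mathcal N(\lambda)$ count the distinct visible eigenvalues up to $\lambda$. We consider sequences of problems with $\tau\to0$.

**Assumption 1** (Visible Weyl law). For some $d\in\{1,2,3\}$ and $c_W>0$, we have $\mathcal N(\lambda)\le C\lambda^{d/2}$ for all $\lambda>0$, and $\mathcal N(\lambda)\sim c_W\lambda^{d/2}$ whenever $\lambda\to\infty$ along the sequence with $\tau\lambda$ bounded.

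This is a condition on the sensor as well as the operator, and high eigenvalue multiplicities can violate it.

**Corollary 5.1.** *Under Assumption 1, $Z\sim c_W\Gamma(1+d/2)\,\tau^{-d/2}$, and for each fixed $L>0$,*
$$m_{\rm gain}(L)\sim\begin{cases}\Big(\dfrac{\Gamma(1/4)^8}{12\pi^4L}\Big)^{1/3}Z^{4/3},&d=1,\\[2mm] Z\log Z,&d=2,\\[1mm] 2\zeta(3/2)\,Z,&d=3,\end{cases}$$
*where $\zeta$ is the Riemann zeta function. The same formulas with $L=\pi^2$ hold for $m_{\rm stab}$.*

*Proof.* The formula for $Z=\int_0^\infty e^{-x}\mathcal N(x/\tau)\,dx$ follows by dominated convergence. It remains to evaluate $M_L$.

Let $\gamma\to0$ with $\gamma/\tau\to\infty$, and put $x_j=\tau\lambda_j/(2\gamma)$. The counting function of the $x_j$, multiplied by $(\tau/2\gamma)^{d/2}$, tends to $c_Wx^{d/2}$ and is at most $Cx^{d/2}$. As a function of $x=x_j$, the summand of $\kappa/\gamma$ is at most $(1+x^2)^{-1}$ and tends locally uniformly to $\int_0^1t^3(x^2+t^2)^{-3/2}dt$. Hence $\kappa(\gamma)\sim C_dZ\gamma^{1+d/2}$ with $C_d>0$. Since $Z^{-2/(d+2)}\gg\tau$, monotonicity of $\kappa$ gives
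$$\gamma_L\sim\big(L/(C_dZ)\big)^{2/(d+2)}.\tag{5.1}$$

Let $d=1$. The summand of $\gamma M$ tends to $(1+x^2)^{-1/2}$ and is bounded by it. We have
$$\int_0^\infty\frac{dw}{(1+w^4)^{1/2}}=2\int_0^\infty\frac{dw}{(1+w^4)^{3/2}}=\frac{\Gamma(1/4)^2}{4\sqrt\pi}.$$
These integrals give $M(\gamma)\sim aZ\gamma^{-1/2}$ and $C_1=a/3$, where $a=\Gamma(1/4)^2/(\sqrt2\,\pi)$. Substituting (5.1) proves the first case.

For the other cases, integration by parts gives
$$M(\gamma)=\int_0^\infty\frac{(1-\gamma^2)\sinh(x/2)}{2\big(\sinh^2(x/2)+\gamma^2\big)^{3/2}}\,\mathcal N(x/\tau)\,dx .$$
If $d=2$, the range $\gamma\le x\le1$ contributes $(2+o(1))Z\log(1/\gamma)$, and the rest contributes $O(Z)$. By (5.1), $M_L\sim Z\log Z$. If $d=3$, dominated convergence gives
$$M_L\sim c_W\tau^{-3/2}\int_0^\infty\frac{x^{3/2}\,dx}{2\sinh^2(x/2)}=2\zeta(3/2)\,\Gamma(5/2)\,c_W\tau^{-3/2}.\qquad∎$$

For $d=2,3$ the leading term does not depend on $L$. This is the sharp transition described in the introduction.

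As a concrete case, take $A_h=h^{-2}\operatorname{tridiag}(-1,2,-1)$ with $h=1/(N+\frac12)$, and change the last diagonal entry to $h^{-2}$ to impose a Neumann condition. Place the sensor at the last node. The eigenvalues are
$$\lambda_j=4h^{-2}\sin^2\big((j-\tfrac12)\pi h/2\big),\qquad j=1,\dots,N,$$
and all are visible. Assumption 1 holds with $d=1$ and $c_W=1/\pi$ whenever $\tau\to0$ and $h^2/\tau\to0$. Thus $Z\sim(4\pi\tau)^{-1/2}$, and
$$m_{\rm stab}\sim0.254\ldots\,\tau^{-2/3},$$
however fast the mesh is refined.

For $d=2,3$, take a Kronecker sum of $d$ such matrices with fixed positive weights that are linearly independent over the algebraic numbers. This discretizes the heat equation on a generic box. The eigenvalues are distinct, because the one-dimensional eigenvalues are algebraic, and all are visible from the Neumann corner. Counting lattice points verifies Assumption 1 in the same range of $h$ and $\tau$.

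## 6. Summary

For equally spaced delays and a large visible heat trace, the shortest exact closures of a scalar observable are defective. The recurrence has a noise gain exponential in $Z$, and the delay differential equation is unstable. Both are repaired by a number of extra delays bounded in terms of $Z$ alone. As $Z\to\infty$, the sharp number is $M_L$ for the gain $e^L$ and $M_{\pi^2}$ for stability. The gain considered here is a one-step quantity. Noise accumulation over a rollout, several sensors, and closures that are only approximate on the retained modes are not treated.
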